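# A Short Proof of the Forecasting Error Bounds for the Least-Squares Extension of Periodic Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meynard and Wu reduce the boundary effects of time-frequency representations by extending the signal with a least-squares linear forecast of order $M$. Their main theorem bounds the bias and covariance of this forecast as the training size $K$ grows, for an $M$-periodic sum of sine waves in Gaussian white noise of variance $\sigma^2$. We give a short, self-contained proof of a stronger statement. For a fixed $M$-periodic signal and a fixed horizon $\ell$, the bias and the mean square error are at most $C\sigma^2$ for all $\sigma>0$ and all $K\ge 4M(M+4\ell+2)$, with $C$ independent of $K$ and $\sigma$. The proof combines a rescaling of the data matrix with the sign symmetry of the noise.

*Index Terms:* Boundary effects, forecasting, least squares, linear prediction.

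## I. Introduction

A window-based time-frequency representation needs samples on both sides of the instant under study. At the end of a recording, the samples on one side are not yet available, and the representation deteriorates. Meynard and Wu [1] supply the missing samples with the algorithm SigExt, which fits a linear recurrence by least squares and iterates it. Their guarantee, [1, Theorem 1], bounds the first two moments of the forecasting error.

The only earlier proof known to us is in the supplementary material of [1]. It inverts the mean Gram matrix in the Fourier basis and expands the forecast to second order in $M(M+1)$ random fluctuations. This calls for moments of every order of these fluctuations, for first and second partial derivatives of a matrix power, and for separate estimates of three bias terms and ten covariance terms. Since the expanded function contains a matrix inverse, taking the expectation of the remainder also requires control of the small eigenvalues of the random Gram matrix. That point is not addressed in [1].

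Related work on fitted autoregressions falls into two groups. The first studies large samples. It includes frequency estimation for a noisy sinusoid [2], moments of least-squares estimators and predictors [3]–[5], and lower bounds on Gaussian Gram matrices by block decoupling [6]. The second shows that forecasts are exactly unbiased when their error is an odd function of symmetric disturbances [7], [8]. The forecast considered here is biased, but we shall see that its error is odd to first order in the noise level.

In this paper, we keep $K$ fixed and vary the noise level, in the spirit of Kadane's small-disturbance asymptotics [9]. The argument has two steps.

1. *Rescale the signal subspace.* This gives a least-squares problem that stays nondegenerate at $\sigma=0$. The error then equals $\sigma$ times a quantity with bounded second moment, which settles the covariance.
2. *Reverse the sign of the noise.* Averaging the errors for the noises $\sigma\mathbf w$ and $-\sigma\mathbf w$ cancels the first-order term, which settles the bias.

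No limit in $K$ is computed, and only a first derivative in one real variable is needed. The individual tools are classical. Scaling different directions of a regressor differently is familiar from unit-root regression [10]. Negative moments of a Gram matrix are standard in prediction theory [3]–[5], and we obtain them from distances between rows, as in [11, Lemma A.4]. The derivative of a least-squares solution appears in [12]. What we need from these ideas is proved below, and no lemma of [1] is used.

Section II recalls the algorithm. Section III states the result and deduces the theorem of [1]. Section IV concludes, and the proofs are completed in the Appendix.

## II. Algorithm

Let $M<K$ and $N\ge K+M$ be positive integers, and let $\mathbf x$ be observed on $I=\{0,\dots,N-1\}$. Its subsignals are

$$
\mathbf x_k=\big(\mathbf x[N-K-M+k],\ \dots,\ \mathbf x[N-K+k-1]\big)^T\in\mathbb R^M, \tag{1}
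$$

and the same subscript notation applies to other signals. Put

$$
\mathbf X=K^{-1/2}(\mathbf x_0\ \cdots\ \mathbf x_{K-1}),\qquad 
\mathbf Y=K^{-1/2}(\mathbf x_1\ \cdots\ \mathbf x_{K}).
$$

With $\mathbf e_M=(0,\dots,0,1)^T$, the SigExt forecast at horizon $\ell\ge1$ is

$$
\tilde{\mathbf x}[N-1+\ell]=\mathbf e_M^T\tilde{\mathbf A}^{\ell}\mathbf x_K,\qquad 
\tilde{\mathbf A}=\mathbf Y\mathbf X^T(\mathbf X\mathbf X^T)^{-1}. \tag{2}
$$

The factor $K^{-1/2}$, absent from [1], cancels in $\tilde{\mathbf A}$.

## III. Theoretical Performance

### A. Signal Model

The observation is

$$
\mathbf x=\mathbf z+\sigma\mathbf w, \tag{3}
$$

where $\sigma>0$, the $\mathbf w[n]$ are independent $\mathcal N(0,1)$ variables, and $\mathbf z$ is real and deterministic. In [1],

$$
\mathbf z[n]=\sum_{j=1}^J\Omega_j\cos\Big(2\pi f_j\frac n{f_{\mathsf s}}+\varphi_j\Big), \tag{4}
$$

and both $Mf_j/f_{\mathsf s}$ and $Kf_j/f_{\mathsf s}$ are positive integers. We use only one consequence of these assumptions: $\mathbf z[n+M]=\mathbf z[n]$ for all $n$.

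### B. Forecasting Error

Let $\boldsymbol\epsilon[n]=\tilde{\mathbf x}[n]-\mathbf z[n]$ for $n\ge N$, and $\boldsymbol\epsilon[n]=\sigma\mathbf w[n]$ for $n\in I$. Write $\boldsymbol\mu[n]=\mathbb E\{\boldsymbol\epsilon[n]\}$ and $\boldsymbol\gamma[n,n']=\operatorname{Cov}(\boldsymbol\epsilon[n],\boldsymbol\epsilon[n'])$.

**Theorem 1.** *Let $\mathbf x$ follow (3), with $\mathbf z$ of period $M$, and let $\ell\ge1$. There is a constant $C_\ell>0$, depending only on $\mathbf z$, $M$ and $\ell$, with the following property. For all $\sigma>0$, $K\ge4M(M+4\ell+2)$ and $N\ge K+M$, the matrix $\mathbf X\mathbf X^T$ is almost surely invertible and, at $n=N-1+\ell$,*

$$
|\boldsymbol\mu[n]|\le C_\ell\,\sigma^2,\qquad \mathbb E\{\boldsymbol\epsilon[n]^2\}\le C_\ell\,\sigma^2. \tag{5}
$$

*Proof.* See Parts A–C of the Appendix. ∎

**Corollary 1** (Meynard and Wu [1, Theorem 1]). *Let $\mathbf x$ be as in Theorem 1, and let $n=N-1+\ell$ with $\ell\ge1$ fixed. There are positive constants $a_i,b_i,c_i$, independent of $K$ and $\sigma$, such that, as $K\to\infty$,*

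$$
|\boldsymbol\mu[n]|\le a_0\sigma^2+\frac1K\Big(\frac{a_1}{\sigma^2}+a_2\Big)+o\Big(\frac1K\Big),
$$

*and the covariance satisfies:*

*(i) for $n'\in I$,*

$$
|\boldsymbol\gamma[n,n']|\le b_0\sigma^2+\frac1K\big(b_1+b_2\sigma^2\big)+o\Big(\frac1K\Big);
$$

*(ii) for $n'=N-1+\lambda$ with $\lambda\ge1$ fixed,*

$$
|\boldsymbol\gamma[n,n']|\le c_0\sigma^2+\frac1K\Big(\frac{c_1}{\sigma^2}+c_2+c_3\sigma^2\Big)+o\Big(\frac1K\Big).
$$

*Proof.* The Cauchy–Schwarz inequality gives $\boldsymbol\gamma[n,n']^2\le\mathbb E\{\boldsymbol\epsilon[n]^2\}\,\mathbb E\{\boldsymbol\epsilon[n']^2\}$. By (5), we may take $a_0=C_\ell$, $b_0=\sqrt{C_\ell}$ and $c_0=\sqrt{C_\ell C_\lambda}$. The other constants may be any positive numbers. The remainders may be taken to be zero once $K$ exceeds the thresholds of Theorem 1, which do not depend on $\sigma$. ∎

Thus the terms in $1/\sigma^2$ are not needed. In exact arithmetic, for fixed $K$ above the threshold, the error tends to zero in mean square as $\sigma\to0$. The poor conditioning of $\mathbf X\mathbf X^T$ at low noise, emphasized in [1], can still affect a floating-point computation.

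The proof in [1] also produces nonoptimal values of the constants, which are not part of the statement of the theorem. We do not compare $C_\ell$ with those values.

### C. Arbitrary Frequencies

The same argument removes the arithmetic conditions on the frequencies when the order is large enough.

**Proposition 1.** *Theorem 1 and Corollary 1 remain true if, instead of being periodic, $\mathbf z$ has the form (4) with arbitrary real frequencies and $2J\le M$.*

*Proof.* See Part D of the Appendix. ∎

## IV. Conclusion

For periodic signals in Gaussian white noise, the error bounds of SigExt follow from one rescaling and one symmetry. At a fixed horizon, they hold uniformly in the noise level once $K$ exceeds an explicit threshold. That threshold is quadratic in $M$, so it does not cover the choice of $K$ as a small multiple of $M$ made in the experiments of [1]. Neither this regime nor the best dependence of $C_\ell$ on $M$ and $\ell$ is studied here.

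## Appendix: Proofs of Theorem 1 and Proposition 1

### A. Preliminaries

#### 1) Notations

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Define $\mathbf Z$ and $\mathbf W$ from $\mathbf z$ and $\mathbf w$ as $\mathbf X$ is defined from $\mathbf x$. Let $\mathbf S$ be the cyclic shift $(t_1,\dots,t_M)\mapsto(t_2,\dots,t_M,t_1)$, and define $\mathbf u\in\mathbb R^K$ by

$$
\mathbf u[k]=K^{-1/2}\big(\mathbf w[N-K+k]-\mathbf w[N-K-M+k]\big),\qquad 0\le k<K.
$$

We allow a noise level $s$ of either sign. For $\mathbf x=\mathbf z+s\mathbf w$, periodicity gives

$$
\mathbf z_{k+1}=\mathbf S\mathbf z_k,\qquad \mathbf Y=\mathbf S\mathbf X+s\,\mathbf e_M\mathbf u^T. \tag{6}
$$

Let $\mathbf P$ be the orthogonal projection onto the span of the $\mathbf z_k$. These vectors are the cyclic shifts of one period of $\mathbf z$, so $\mathbf P$ does not depend on $K$ or $N$. Since $\mathbf Z$ contains $\lfloor K/M\rfloor\ge K/(2M)$ complete cycles of columns,

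$$
\|\mathbf Z^T\boldsymbol\theta\|^2\ge\frac1{2M}\sum_{k=0}^{M-1}(\mathbf z_k^T\mathbf P\boldsymbol\theta)^2 .
$$

The right side is a fixed quadratic form, positive definite on the range of $\mathbf P$. Hence there is $\kappa=\kappa(\mathbf z,M)$ such that

$$
\|\mathbf P\boldsymbol\theta\|\le\kappa\|\mathbf Z^T\boldsymbol\theta\|,\qquad\boldsymbol\theta\in\mathbb R^M. \tag{7}
$$

Finally, for $s\in\mathbb R$, define the rescaling and the rescaled data matrix by

$$
\mathbf D_s=(\mathbf I-\mathbf P)+s\mathbf P,\qquad \mathbf B_s=\mathbf Z+\mathbf D_s\mathbf W .
$$

#### 2) Lemmas

**Lemma 1** (Uniform nondegeneracy of $\mathbf B_s$). *Let $p\ge1$ be an integer and $K\ge4M(M+p)$. There is a random variable*

$$
R\ge\max\big\{1,\ \sup\nolimits_k\|\mathbf z_k\|,\ \|\mathbf S\|,\ \|\mathbf w_K\|,\ \|\mathbf u\|,\ \|\mathbf W\|\big\}, \tag{8}
$$

*with $\mathbb E\{R^p\}$ bounded in terms of $\mathbf z$, $M$ and $p$ only, such that almost surely*

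$$
\|\boldsymbol\theta\|+\|\mathbf D_s\boldsymbol\theta\|\le R\,\|\mathbf B_s^T\boldsymbol\theta\|\qquad\text{for all }s\in\mathbb R,\ \boldsymbol\theta\in\mathbb R^M. \tag{9}
$$

*Proof.* Let $q=\lceil K/M\rceil$. The subsignals $\mathbf w_0,\mathbf w_M,\dots,\mathbf w_{(q-1)M}$ do not overlap, so all their entries are independent. The vectors of $\ker\mathbf Z$ supported on the indices $0,M,\dots,(q-1)M$ form a space of dimension at least $q-M$. Take $q-M$ orthonormal vectors of this space as the columns of a deterministic matrix $\mathbf V$. Then $\mathbf Z\mathbf V=\mathbf 0$, and $\mathbf G=\sqrt K\,\mathbf W\mathbf V$ is an $M\times(q-M)$ matrix of independent $\mathcal N(0,1)$ entries.

Let $d_m$ be the distance from row $m$ of $\mathbf G$ to the span of the other rows. Conditioning on those rows shows that $d_m^2$ is chi-square with $\nu=q-2M+1$ degrees of freedom. As $\nu-2p\ge q/2\ge K/(2M)$,

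$$
\mathbb E\{d_m^{-2p}\}=\prod_{i=1}^p\frac1{\nu-2i}\le\Big(\frac{2M}K\Big)^p .
$$

So $\rho=(K\sum_m d_m^{-2})^{1/2}$ satisfies $\mathbb E\{\rho^{2p}\}\le(2M^2)^p$. For every $\mathbf v\in\mathbb R^M$ and every $m$, we have $d_m|\mathbf v[m]|\le\|\mathbf G^T\mathbf v\|$. Therefore $\|\mathbf v\|\le\rho\|\mathbf V^T\mathbf W^T\mathbf v\|$.

Apply this to $\mathbf v=\mathbf D_s\boldsymbol\theta$, and write $b=\|\mathbf B_s^T\boldsymbol\theta\|$. Using $\mathbf Z\mathbf V=\mathbf 0$ in the first line and (7) in the third, we get

$$
\begin{aligned}
\|\mathbf D_s\boldsymbol\theta\|&\le\rho\|\mathbf V^T\mathbf B_s^T\boldsymbol\theta\|\le\rho b,\\
\|(\mathbf I-\mathbf P)\boldsymbol\theta\|&=\|(\mathbf I-\mathbf P)\mathbf D_s\boldsymbol\theta\|\le\rho b,\\
\|\mathbf P\boldsymbol\theta\|&\le\kappa\|\mathbf B_s^T\boldsymbol\theta-\mathbf W^T\mathbf D_s\boldsymbol\theta\|\le\kappa(1+\rho\|\mathbf W\|)\,b .
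\end{aligned}
$$

Thus (9) holds when $R$ is the larger of $2\rho+\kappa(1+\rho\|\mathbf W\|)$ and the right side of (8).

It remains to bound $\mathbb E\{R^p\}$. We have $\|\mathbf W\|^2\le K^{-1}\sum_{k<K}\|\mathbf w_k\|^2$, where each $\|\mathbf w_k\|^2$ is chi-square with $M$ degrees of freedom. Likewise, $\|\mathbf u\|^2$ is an average of squares of $\mathcal N(0,2)$ variables. By Jensen's inequality, each moment of $\|\mathbf W\|$, $\|\mathbf u\|$ and $\|\mathbf w_K\|$ is bounded independently of $K$ and $N$. The Cauchy–Schwarz inequality handles the product $\rho\|\mathbf W\|$. ∎

From now on, take $p=4\ell+2$ and work on the event where (9) holds. Every $\mathbf B_s$ then has rank $M$, so we may define

$$
\boldsymbol\theta_s=(\mathbf B_s\mathbf B_s^T)^{-1}\mathbf B_s\mathbf u,\qquad \mathbf v_s=\mathbf D_s\boldsymbol\theta_s,
$$

and

$$
\boldsymbol\eta_0(s)=\mathbf w_K,\qquad 
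\boldsymbol\eta_{j+1}(s)=(\mathbf S+\mathbf e_M\mathbf v_s^T)\,\boldsymbol\eta_j(s)+(\boldsymbol\theta_s^T\mathbf z_{K+j})\,\mathbf e_M . \tag{10}
$$

These are smooth functions of $s$ on all of $\mathbb R$, including at $s=0$.

**Lemma 2** (Expression of the error). *If $\mathbf x=\mathbf z+s\mathbf w$ with $s\ne0$, then $\mathbf X\mathbf X^T$ is invertible and*

$$
\tilde{\mathbf A}^j\mathbf x_K=\mathbf z_{K+j}+s\,\boldsymbol\eta_j(s),\qquad j\ge0 .
$$

*In particular, the forecasting error at horizon $\ell$ is $s\,\mathbf e_M^T\boldsymbol\eta_\ell(s)$.*

*Proof.* Since $\mathbf D_s\mathbf z_k=s\mathbf z_k$, we have $\mathbf X=s\mathbf D_s^{-1}\mathbf B_s$. Hence $\mathbf X$ has rank $M$, and $s(\mathbf X\mathbf X^T)^{-1}\mathbf X\mathbf u=\mathbf D_s\boldsymbol\theta_s=\mathbf v_s$. By (2) and (6),

$$
\tilde{\mathbf A}=\mathbf S+\mathbf e_M\mathbf v_s^T,\qquad 
\tilde{\mathbf A}\mathbf z_k=\mathbf z_{k+1}+s(\boldsymbol\theta_s^T\mathbf z_k)\,\mathbf e_M .
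$$

The claim follows from (10) by induction on $j$. ∎

**Lemma 3** (Bounds on $\boldsymbol\eta_j$ and its derivative). *For $j\ge0$,*

$$
\|\boldsymbol\eta_j(s)\|\le R\,(3R^2)^j\qquad(s\in\mathbb R), \tag{11}
$$

$$
\|\boldsymbol\eta_j'(s)\|\le5R^3(3R^2)^j\qquad(|s|\le1). \tag{12}
$$

*Proof.* The vector $\mathbf B_s^T\boldsymbol\theta_s$ is an orthogonal projection of $\mathbf u$. So both it and the residual $\mathbf u-\mathbf B_s^T\boldsymbol\theta_s$ have norm at most $R$. By (9), $\|\boldsymbol\theta_s\|$ and $\|\mathbf v_s\|$ are at most $R^2$. Then (10) gives $\|\boldsymbol\eta_{j+1}\|\le2R^2\|\boldsymbol\eta_j\|+R^3$, and (11) follows by induction.

Next, differentiate the normal equation $\mathbf B_s(\mathbf u-\mathbf B_s^T\boldsymbol\theta_s)=\mathbf 0$, using $\mathbf B_s'=\mathbf P\mathbf W$:

$$
\boldsymbol\theta_s'=(\mathbf B_s\mathbf B_s^T)^{-1}\mathbf P\mathbf W(\mathbf u-\mathbf B_s^T\boldsymbol\theta_s)-(\mathbf B_s\mathbf B_s^T)^{-1}\mathbf B_s\mathbf W^T\mathbf P\boldsymbol\theta_s .
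$$

By (9), the singular values of $\mathbf B_s$ are at least $1/R$. Thus $\|(\mathbf B_s\mathbf B_s^T)^{-1}\|\le R^2$ and $\|(\mathbf B_s\mathbf B_s^T)^{-1}\mathbf B_s\|\le R$, so that $\|\boldsymbol\theta_s'\|\le2R^4$. For $|s|\le1$ we have $\|\mathbf D_s\|\le1$, whence $\|\mathbf v_s'\|=\|\mathbf P\boldsymbol\theta_s+\mathbf D_s\boldsymbol\theta_s'\|\le3R^4$. Differentiating (10) now yields

$$
\|\boldsymbol\eta_{j+1}'\|\le2R^2\|\boldsymbol\eta_j'\|+3R^4\|\boldsymbol\eta_j\|+2R^5\le2R^2\|\boldsymbol\eta_j'\|+5R^5(3R^2)^j .
$$

Since $\boldsymbol\eta_0'=\mathbf 0$, (12) follows by induction. ∎

### B. Bound on the Bias

Let $n=N-1+\ell$. By (11), $\boldsymbol\eta_\ell(s)$ is integrable for every $s$. The signals $\mathbf z+\sigma\mathbf w$ and $\mathbf z-\sigma\mathbf w$ have the same law, so their forecasts have the same bias. Averaging the two expressions given by Lemma 2, we obtain

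$$
\boldsymbol\mu[n]=\frac\sigma2\,\mathbf e_M^T\,\mathbb E\{\boldsymbol\eta_\ell(\sigma)-\boldsymbol\eta_\ell(-\sigma)\}.
$$

The difference inside the expectation has norm at most $10\sigma R^3(3R^2)^\ell$. For $\sigma\le1$, this follows by integrating (12) over $[-\sigma,\sigma]$. For $\sigma>1$, it follows from (11). Hence

$$
|\boldsymbol\mu[n]|\le5\cdot3^\ell\,\mathbb E\{R^{2\ell+3}\}\,\sigma^2 .
$$

### C. Bound on the Second Moment

Lemma 2 and (11) give

$$
\mathbb E\{\boldsymbol\epsilon[n]^2\}\le9^\ell\,\mathbb E\{R^{4\ell+2}\}\,\sigma^2 .
$$

As $R\ge1$ and $2\ell+3\le4\ell+2=p$, Lemma 1 bounds both moments of $R$ in terms of $\mathbf z$, $M$ and $\ell$. This proves Theorem 1. ∎

### D. Proof of Proposition 1

Periodicity served only to obtain (6), (7) and the boundedness of the $\mathbf z_k$. Boundedness is clear from (4). Write $\mathbf z[n]=\sum_{i=1}^r\xi_i\zeta_i^n$, where $r\le2J\le M$, the $\xi_i$ are nonzero, and the $\zeta_i$ are distinct numbers of modulus one forming a set closed under conjugation.

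Define $\boldsymbol\beta\in\mathbb R^M$ by

$$
t^{M-r}\prod_{i=1}^r(t-\zeta_i)=t^M-\sum_{m=0}^{M-1}\boldsymbol\beta[m]\,t^m .
$$

Replace the last row of $\mathbf S$ by $\boldsymbol\beta^T$, and put $\mathbf u[k]=K^{-1/2}(\mathbf w[N-K+k]-\boldsymbol\beta^T\mathbf w_k)$. Then (6) holds. In the proof of Lemma 1, the variance $2$ becomes $1+\|\boldsymbol\beta\|^2$.

For (7), let $\hat\theta(\zeta)=\sum_{m=0}^{M-1}\boldsymbol\theta[m]\zeta^m$, so that

$$
\mathbf z_k^T\boldsymbol\theta=\sum_{i=1}^r\xi_i\,\hat\theta(\zeta_i)\,\zeta_i^{N-K-M+k}.
$$

The $M\times r$ Vandermonde matrix $(\zeta_i^k)_{0\le k<M,\,1\le i\le r}$ is injective, and $|\zeta_i|=1$. So the sum of $(\mathbf z_k^T\boldsymbol\theta)^2$ over any $M$ consecutive indices is at least $c\sum_i|\hat\theta(\zeta_i)|^2$, with $c=c(\mathbf z,M)>0$. The kernel of this last quadratic form is therefore exactly $\ker\mathbf P$. In particular, $\mathbf P$ does not depend on $K$ or $N$, and the form dominates a fixed positive multiple of $\|\mathbf P\boldsymbol\theta\|^2$. Summing over $\lfloor K/M\rfloor$ disjoint blocks gives (7). The rest of the proof is unchanged. ∎
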